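\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof Of Unique Ergodicity For Coupled AIMD Flows With Lipschitz Round Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraro et al.\ study two AIMD networks that are coupled through finite averages and synchronised after each round of $N$ capacity events. Their main theorem says that the pair is uniquely ergodic if the drop probabilities are Lipschitz and full drops always have positive probability. We give a short proof that uses no theory of iterated function systems: one step of the chain shrinks the modulus of continuity $1-\exp(-\theta t)$ by a fixed factor. Existence, uniqueness, attractivity and the almost sure convergence of averages all follow from this. Like the original argument, ours needs the probabilities of whole rounds to be Lipschitz. This is automatic when the order of events within a round does not depend on the state. An example shows that it is not automatic in general, and that without it the theorem can fail for general continuous inter-event times.
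\end{abstract}

\section{Introduction}

The additive increase multiplicative decrease (AIMD) algorithm lets agents share a resource without talking to each other \cite{Corless}. If they back off with probabilities that depend on their average allocations, it can also be used for distributed optimization \cite{Wirth}. In such applications one wants the long-run allocation to be the same from every initial state. Ferraro, Yu, Ghosh, Alam, Marecek, Wirth and Shorten \cite[Theorem 6]{Ferraro} address this question for two coupled resources. They lift the dynamics to an iterated function system (IFS), check that it contracts on average, and invoke the theorem of Barnsley, Demko, Elton and Geronimo \cite{Barnsley}. All the probabilistic work is inside that theorem and inside an ergodic theorem, such as Breiman's \cite{Breiman}, which is needed for the time averages.

Other general results could be used instead. The operator approach to distance diminishing models \cite{Norman} is given a concise form by Ladjimi and Peign\'e \cite[Theorem 2.3]{Ladjimi}, who combine a quasi-compactness theorem with a martingale analysis of the peripheral spectrum. Kapica and \'Sl\k{e}czka \cite{Kapica} couple trajectories. Elton \cite{Elton}, and recently Oliveira and Souza \cite{Oliveira}, compare measures on path space when all probabilities are positive. Closest to this note is the Wasserstein contraction of Kloeckner, Lopes and Stadlbauer \cite{Kloeckner}. It uses a truncated metric and estimates over many steps, and it requires every map to contract, which AIMD matrices need not do.

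This note replaces these tools by one estimate for one step of the chain (Lemma~\ref{lem:key}), which comes down to $\exp(s)\ge 1+s$. The idea of obtaining a contraction from a concave function of the distance is borrowed. See Eberle \cite{Eberle}, who traces it to Chen and Wang and to Hairer and Mattingly, and Eberle and Majka \cite{EberleMajka} for Markov chains. Our contribution is to observe that the choice $1-\exp(-\theta t)$ settles the present problem in a few lines, at all distances at once. The only non-elementary facts used are the Riesz representation theorem and the density of Lipschitz functions among continuous functions on a compact set.

\medskip
\noindent{\bf Comment} (connection to \cite{Ferraro}): The proof in \cite{Ferraro} starts by asserting that the probabilities of the lifted system are Lipschitz. We call this property (L) and state it as a hypothesis. Under (L) we obtain every conclusion of \cite[Theorem 6]{Ferraro}, so we cover every case in which the original proof applies. However, (L) can fail when the order of capacity events changes with the state. Section~\ref{sec:example} shows that the theorem can then fail too, if the inter-event times are only required to be continuous. The hypothesis therefore cannot simply be deleted. Section~\ref{sec:concl} states the case that we leave undecided.

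\section{Preliminary results}

\subsection{Notation and AIMD matrices}

Let $e=[1,\dots,1]^\top\in\R^n$ and $\Sigma=\{x\in\R^n_+:e^\top x=1\}$. A resource shared by $n$ agents has growth rates $\alpha_i>0$ and decrease factors $\beta_i\in[0,1)$. Put $\bar\alpha=\alpha/e^\top\alpha$. From one capacity event to the next, the vector of shares is multiplied by an \emph{AIMD matrix}
\[
A=\diag(\beta')+\bar\alpha\,(e-\beta')^\top ,
\]
where $\beta_i'=\beta_i$ if agent $i$ backs off and $\beta_i'=1$ otherwise. These matrices are column stochastic, so they map $\Sigma$ into itself and do not increase the $1$-norm. The \emph{full drop} matrix is the one with $\beta'=\beta$.

\subsection{Invariant measures and ergodicity}

Let $\Gamma_\kappa$ be finitely many continuous maps of a compact metric space $X$ into itself. An IFS with probability functions $p_\kappa$ is the Markov chain that moves from $\zeta$ to $\Gamma_\kappa\zeta$ with probability $p_\kappa(\zeta)$. Its transition operator is
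\[
Pf(\zeta)=\sum_\kappa p_\kappa(\zeta)f(\Gamma_\kappa\zeta).
\]
A probability measure $\pi$ is \emph{invariant} if $\int Pf\,d\pi=\int f\,d\pi$ for all continuous $f$. It is \emph{attractive} if $\int P^kf\,d\sigma\to\int f\,d\pi$ for all continuous $f$ and all initial laws $\sigma$.

\section{Coupled resources and the main result}

\subsection{The model}

We recall the model of \cite{Ferraro}. Each resource $c\in\{a,b\}$ has its own parameters $\alpha,\beta$ and a finite family $A_{c,j}$, $j\in\mathcal S_c$, of AIMD matrices, where $A_{c,1}$ is the full drop. Time is divided into rounds $l=0,1,\dots$. In each round, each resource has $N$ capacity events $k=0,\dots,N-1$. At event $k$ it draws an index $j_{c,k}\in\mathcal S_c$, and
\[
x_c(lN+k+1)=A_{c,j_{c,k}}\,x_c(lN+k).
\]
This step takes the time $T_c(x_c(lN+k),j_{c,k})$, where $T_c$ is continuous. The resource that completes its $N$ steps first waits for the other, so both begin the next round together.

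We write $\kappa\in\mathcal S_a^N\times\mathcal S_b^N$ for the list of indices drawn in a round, and $\kappa=1$ for the list consisting of full drops. Given $\kappa$, put $\Phi_c(k)=A_{c,j_{c,k-1}}\cdots A_{c,j_{c,0}}$ for $1\le k\le N$.

\subsection{Finite averaging}

The state $\zeta(l)\in X:=\Sigma^{2N}$ at the start of round $l$ consists of the partial averages
\[
z_{c,i}=\frac1i\sum_{h=0}^{i-1}x_c(lN-h),\qquad c\in\{a,b\},\quad 1\le i\le N .
\]
Any $\zeta(0)\in X$ is allowed. The state evolves by $\zeta(l+1)=\Gamma_\kappa\zeta(l)$, where
\begin{equation}\label{eq:Gamma}
(\Gamma_\kappa\zeta)_{c,i}=\frac1i\sum_{k=N-i+1}^{N}\Phi_c(k)\,z_{c,1}.
\end{equation}
At event $k$ of the round, the average of the last $N$ values of $x_c$ is
\[
\tilde x_{c,k}=\frac{N-k}{N}\,z_{c,N-k}+\frac1N\sum_{h=1}^{k}\Phi_c(h)\,z_{c,1}\in\Sigma .
\]
Resource $c$ draws its index according to probability functions $\rho_{c,j}:\Sigma^2\to[0,1]$, $\sum_j\rho_{c,j}=1$, evaluated at the two current averages. The \emph{round probabilities} are therefore
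\begin{equation}\label{eq:p}
p_\kappa(\zeta)=\prod_{k=0}^{N-1}\rho_{a,j_{a,k}}(\tilde x_{a,k},\tilde x_{b,m_k})\;\rho_{b,j_{b,k}}(\tilde x_{a,m'_k},\tilde x_{b,k}).
\end{equation}
Here $m_k$ is the latest event of $b$ when event $k$ of $a$ occurs, $m_k'$ is defined symmetrically, and $m_0=m_0'=0$.

We use the norm $\|\zeta\|=\max_{c,i}\|z_{c,i}\|_1$, in which $X$ has diameter at most $2$. The round probabilities are Lipschitz if, for some $L\ge0$,
\begin{equation}\tag{L}
\sum_\kappa|p_\kappa(\zeta)-p_\kappa(\eta)|\le L\|\zeta-\eta\|\qquad\text{for all }\zeta,\eta\in X.
\end{equation}
If the $\rho_{c,j}$ are Lipschitz and, for each $\kappa$, the numbers $m_k,m_k'$ do not depend on $\zeta$, then (L) holds. Indeed, each factor in \eqref{eq:p} is then a bounded Lipschitz function of a linear function of $\zeta$. This includes the case $N=1$ and the equal-index rule $m_k=m_k'=k$ of \cite[(21)]{Ferraro}.

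\subsection{Ergodicity of the synchronised system}

Let $q<1$ be the largest decrease factor $\beta_i$ of the two resources. The first lemma is a simplified form of \cite[Lemma 1]{Ferraro}; see also \cite[Lemma 3.5]{Corless}.

\begin{lem}\label{lem:maps}
For all $\zeta,\eta\in X$ and all $\kappa$,
\[
\|\Gamma_\kappa\zeta-\Gamma_\kappa\eta\|\le\|\zeta-\eta\|,\qquad
\|\Gamma_1\zeta-\Gamma_1\eta\|\le q\|\zeta-\eta\| .
\]
\end{lem}

\begin{proof}
On differences of points of $\Sigma$, the full drop $A_{c,1}$ agrees with
\[
A_{c,1}-(1-q)\bar\alpha e^\top=\diag(\beta)+\bar\alpha(qe-\beta)^\top .
\]
This matrix is nonnegative with column sums $q$. So $A_{c,1}$ contracts $\Sigma$ by the factor $q$ in the $1$-norm, and no AIMD matrix expands it. Both claims follow, since \eqref{eq:Gamma} is an average of nonempty products of AIMD matrices, all of which are full drops when $\kappa=1$.
\end{proof}

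Two states at distance $t$ gain an amount of order $t$ from $\Gamma_1$, and lose an amount of order $t$ because their probabilities differ. The modulus in the next lemma multiplies the gain, relative to the loss, by a factor $\theta$ that we are free to choose.

\begin{lem}\label{lem:key}
Assume (L) and $p_1\ge\hat p>0$ on $X$. Put
\[
\theta=\frac{L+1}{\hat p(1-q)},\qquad \omega(t)=1-\exp(-\theta t),\qquad r=1-\frac{\exp(-2\theta)}{\theta}\in(0,1).
\]
If $|f(\zeta)-f(\eta)|\le C\omega(\|\zeta-\eta\|)$ for all $\zeta,\eta\in X$, then $Pf$ satisfies the same bound with $rC$ in place of $C$.
\end{lem}

\begin{proof}
Since $\omega\le1$, we may rescale $f$ and add a constant so that $C=1$ and $0\le f\le1$. Fix $\zeta,\eta$ and put
\[
t=\|\zeta-\eta\|,\qquad t_\kappa=\|\Gamma_\kappa\zeta-\Gamma_\kappa\eta\|,\qquad w_\kappa=\min\{p_\kappa(\zeta),p_\kappa(\eta)\}.
\]
The sums $Pf(\zeta)$ and $Pf(\eta)$ have the weights $w_\kappa$ in common, and the remaining weight in each is $1-\sum_\kappa w_\kappa$. Hence
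\[
|Pf(\zeta)-Pf(\eta)|\le\sum_\kappa w_\kappa\,\omega(t_\kappa)+1-\sum_\kappa w_\kappa
=1-\sum_\kappa w_\kappa\exp(-\theta t_\kappa).
\]
Now $\exp(s)\ge1+s$, (L) and Lemma~\ref{lem:maps} give
\[
\sum_\kappa w_\kappa\exp\bigl(\theta(t-t_\kappa)\bigr)
\ge\sum_\kappa w_\kappa+\theta w_1(t-t_1)
\ge 1-Lt+\theta\hat p(1-q)t=1+t .
\]
Therefore $|Pf(\zeta)-Pf(\eta)|\le\omega(t)-t\exp(-\theta t)$. This is at most $r\omega(t)$, because $\omega(t)/\theta\le t\le2$.
\end{proof}

\begin{thm}\label{thm:main}
Let $N\ge1$, let the $\rho_{c,j}$ be Lipschitz, and let $\rho_{a,1},\rho_{b,1}$ be strictly positive on $\Sigma^2$. Suppose that the order of events does not depend on the state or, more generally, that (L) holds. Then the IFS \eqref{eq:Gamma}, \eqref{eq:p} has a unique invariant probability measure $\pi$ on $\Sigma^{2N}$, and $\pi$ is attractive. For every initial state and every continuous $f$,
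\begin{equation}\label{eq:slln}
\lim_{k\to\infty}\frac1{k+1}\sum_{l=0}^{k}f(\zeta(l))=\int f\,d\pi\qquad\text{almost surely.}
\end{equation}
In particular, $\frac1{k+1}\sum_{l=0}^k\zeta(l)\to\int\zeta\,d\pi(\zeta)$ almost surely.
\end{thm}

\begin{proof}
By compactness and \eqref{eq:p}, $p_1\ge\hat p:=(\min\rho_{a,1}\cdot\min\rho_{b,1})^N>0$.

\emph{The invariant measure.} Let $f$ be Lipschitz. It satisfies the hypothesis of Lemma~\ref{lem:key} for some $C$, since $\omega(t)\ge t\omega(2)/2$ on $[0,2]$. So the interval $[\min P^kf,\max P^kf]$ has length at most $Cr^k$. These intervals are nested because $P$ takes averages. They therefore shrink to a number $\pi(f)$, and
\begin{equation}\label{eq:rate}
\|P^kf-\pi(f)\|_\infty\le Cr^k,\qquad k\ge0 .
\end{equation}
Lipschitz functions are dense and $P$ does not increase $\|\cdot\|_\infty$, so $P^kf$ converges uniformly to a constant $\pi(f)$ for every continuous $f$. The functional $\pi$ is linear and positive with $\pi(1)=1$, so by the Riesz theorem it is a probability measure. It is invariant because $Pf$ is continuous and $\pi(Pf)=\lim P^{k+1}f=\pi(f)$. It is attractive because the convergence is uniform. If $\sigma$ is also invariant, then $\int f\,d\sigma=\int P^kf\,d\sigma\to\pi(f)$, so $\sigma=\pi$.

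\emph{The time averages.} We use the classical second moment argument along the squares. By uniform approximation it suffices to prove \eqref{eq:slln} for Lipschitz $f$, and we may assume $\pi(f)=0$. By the Markov property and \eqref{eq:rate},
\[
\bigl|\E\bigl[f(\zeta(l))f(\zeta(l+k))\bigr]\bigr|=\bigl|\E\bigl[f(\zeta(l))\,P^kf(\zeta(l))\bigr]\bigr|\le C^2r^k .
\]
Thus $S_k=\sum_{l<k}f(\zeta(l))$ satisfies $\E S_k^2\le2C^2k/(1-r)$. It follows that $\sum_m(S_{m^2}/m^2)^2$ has finite expectation, so $S_{m^2}/m^2\to0$ almost surely. Finally, $|S_k-S_{m^2}|\le2mC$ for $m^2\le k<(m+1)^2$, so $S_k/k\to0$ almost surely.
\end{proof}

\noindent{\bf Comment:} The proof also gives the explicit geometric rate \eqref{eq:rate} for Lipschitz $f$. The existence of some geometric rate already follows from \cite[Theorem 2.3]{Ladjimi}.

\section{An example}\label{sec:example}

This section is not used in the proof. It explains why (L) has to appear in the statement.

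Take $n=3$ and $N=2$, and give both resources $\alpha=e$ and $\beta=e/2$. Each has two matrices: index $1$ is the full drop, and under index $2$ only agent $3$ backs off. They act on the third coordinate by
\[
s\mapsto \tfrac12s+\tfrac16\qquad\text{and}\qquad s\mapsto\tfrac23s ,
\]
respectively, and both preserve the sign of $x_1-x_2$. Let $u(k)$ and $v(k)$ be the third coordinates of $x_a(k)$ and $x_b(k)$, and let $\tilde v(k)=\frac12(v(k-1)+v(k))$. With $s_+=\max\{s,0\}$, set
\[
\rho_{b,1}=\rho_{b,2}=\tfrac12,\qquad \rho_{a,2}=1-\rho_{a,1}=\bigl(\tfrac16-\tilde v\bigr)_+ .
\]
These functions are Lipschitz, and full drops have positive probability. In the middle of round $l$, resource $a$ uses $\tilde v(2l)$ if its event precedes that of $b$, and $\tilde v(2l+1)$ if it follows it. Ties may be resolved in either way.

Linear growth at the rates $\alpha$ gives the inter-event times $T_c(x,1)=1/6$ and $T_c(x,2)=x_3/6$. Already for these, (L) fails. Let $\kappa$ consist of the indices $(2,2)$ for $a$ and $(2,1)$ for $b$, and let $v(0)=\tilde v(0)=1/10$, so that $\tilde v(1)=1/12$. Then $p_\kappa=1/900$ for $u(0)<1/10$, whereas $p_\kappa=1/720$ for $u(0)>1/10$.

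After an arbitrarily small change in one of the times, the conclusion of the theorem fails as well.

\begin{prop}
In this example, replace $T_a(x,1)$ by $(1+\varepsilon(x_1-x_2))/6$, where $0<\varepsilon<1/6$. Then the IFS has no attractive probability measure.
\end{prop}

\begin{proof}
Start with $z_{b,1}=z_{b,2}=e/3$, and with $z_{a,1}=z_{a,2}$ equal to $[\frac23,0,\frac13]^\top$ or to $[0,\frac23,\frac13]^\top$. In both cases $u,v\le1/3$ at all times. In every round that opens with two full drops, the middle event of $b$ comes first in the first case, and that of $a$ comes first in the second. Consider
\[
F_l=\bigl(u(2l+1)-\tfrac29\bigr)_+\,\bigl(v(2l+1)-\tfrac29\bigr)_+\,\bigl(u(2l+1)-u(2l+2)\bigr)_+ .
\]
This is a fixed continuous function of $\zeta(l+1)$, whose entries give $x_c(2l+2)=z_{c,1}$ and $x_c(2l+1)=2z_{c,2}-z_{c,1}$.

If $F_l>0$, then round $l$ opened with two full drops and $a$ next drew index $2$. Moreover $v(2l)=2v(2l+1)-\frac13>\frac19$, so $\tilde v(2l+1)>\frac16$. In the first case $a$ uses this average, so index $2$ has probability zero. Hence $\E F_l=0$ for all $l$.

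In the second case, let $l\ge2$. Consider the event that at steps $2l-4,\dots,2l+1$ resource $a$ draws $1,1,1,1,1,2$ and resource $b$ draws $2,2,2,1,1,1$. Along these draws $v(2l-1)\le\frac8{81}$, so the last draw of $a$ uses
\[
\tilde v(2l)=\tfrac34v(2l-1)+\tfrac1{12}\le\tfrac16-\tfrac1{108}.
\]
The event therefore has probability at least $2^{-6}(5/6)^5/108$. On it, $u(2l+1)$ and $v(2l+1)$ are at least $\frac14$, so $F_l\ge36^{-2}/12$. Thus $\liminf_l\E F_l>0$, and the laws from the two initial states cannot have a common limit.
\end{proof}

The same proof works for $\varepsilon=0$ if simultaneous events are ordered by the sign of $x_1-x_2$ for resource $a$.

\section{Conclusions and Future Work}\label{sec:concl}

When the round probabilities are Lipschitz and full drops have positive probability, unique ergodicity of the synchronised AIMD system follows from a single one-step inequality. Lipschitz drop probabilities and continuous inter-event times cannot replace the first of these hypotheses. We have not decided whether the theorem holds when (L) fails, the inter-event times are exactly those of linear growth, and ties are broken independently of the state. The argument of \cite{Ferraro} does not cover that case either. By Section~\ref{sec:example}, a proof would have to use the specific form of these times.

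\end{document}
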